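# Repairing Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surface area can be tested with a number of queries independent of the dimension $n$ (Kothari, Nayyeri, O'Donnell and Wu; Neeman). The soundness proofs show that an accepted set $F$ can be repaired, meaning that some nearby set $G$ has small surface area. We show that the repair, unlike the test, cannot be made dimension-free.

A *local filter* decides membership in $G$ using a shared random seed and $q$ queries to $F$ per point. If $F$ is $\epsilon$-close to a set of surface area at most $A$, then with probability $2/3$ we require that

- $\mathrm{surf}(G)\le\kappa A$, and
- $G$ is $B\epsilon$-close to $F$.

On the torus and in Gaussian space, for $A\ge10^4$ and $B\epsilon\le10^{-5}$, we prove that every filter, even an adaptive one, needs $q=\Omega\big(n/(\kappa^2\log 2B)\big)$. For every $\kappa\ge1.01$ we give a nonadaptive filter with constant $B$ and $q=O(1+n/\kappa^2)$. So in this range, for any sufficiently large constant $B$, the query complexity is $\Theta(1+n/\kappa^2)$. Any fixed $\kappa>1$ is attainable with $O(n)$ queries, with $B$ depending on $\kappa$. We do not bound running time.

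If the area bound must hold in expectation, an $\Omega(n/\kappa^2)$ lower bound holds already for arbitrarily fine digitizations of Gaussian halfspaces, even when the output may err on a small constant fraction of the space.

## 1 Introduction

Draw a diagonal line with square pixels. However small the pixels are, the resulting staircase is too long by a factor of $\sqrt2$. In $n$ dimensions, digitizing a typical halfspace inflates its surface area by a factor of order $\sqrt n$ while changing almost no volume.

Property testing forgives such defects. Kothari, Nayyeri, O'Donnell and Wu [KNOW14] gave an $O(1/\epsilon)$-query algorithm that accepts sets of surface area at most $A$ and rejects sets that are $\epsilon$-far from surface area $1.28A$. Its cost does not depend on $n$. The main step in their analysis is to exhibit, for an accepted set $F$, a nearby set $G$ of small surface area. They observe that constructing $G$ is easy on the line but appears difficult in higher dimensions, and they obtain it by the probabilistic method.

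Suppose that $F$ passes the test and we now want to use $G$, say as the input to a procedure that assumes a surface area bound. How many queries to $F$ does one query to $G$ cost? We prove that the dimension returns at this point. For a constant-factor repair the answer is $\Theta(n)$, whichever $G$ one aims for.

### 1.1 Local filters

Throughout, $(X,\mu)$ is either the torus $\mathbb T^n$ with Lebesgue measure or $\mathbb R^n$ with the standard Gaussian measure. We write $\mathrm{vol}$ and $\mathrm{surf}$ for the corresponding volume and surface area. All sets are Borel. Two sets are *$\epsilon$-close* if their symmetric difference has volume at most $\epsilon$.

**Definition 1.1.** A *$q$-query local rule* draws a random seed. To each seed and each $x\in X$ it assigns, measurably, a decision tree of depth at most $q$ whose nodes are membership queries to $F$. Its *output* $G$ is the set of points $x$ whose tree accepts.

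Let $\kappa,B\ge1$ and $A,\epsilon>0$. The rule is a *$(\kappa,B)$-filter for $(A,\epsilon)$* if, for every $F$ that is $\epsilon$-close to a set of surface area at most $A$,
$$\Pr\big[\mathrm{surf}(G)\le\kappa A\ \text{ and }\ \mathrm{vol}(F\triangle G)\le B\epsilon\big]\ge2/3.$$

The seed and the computation are unrestricted, and the queries made for $x$ need not lie near $x$.

The surface area bound applies to the set that the rule actually computes. By sampling, one can cheaply agree with the set $G$ of [KNOW14] at most points. But agreement at most points gives no control over surface area, as the input $F$ itself shows.

### 1.2 Prior and related work

Testing surface area on the line was studied by Kearns and Ron [KR98] and by Balcan et al. [BBBY12]. The tester of [KNOW14] works in every dimension with any approximation factor above $4/\pi$. Neeman [Nee14] reduced the factor to any constant above $1$. Both analyses take $G$ to be a level set of an exact smoothing of $1_F$, which cannot be evaluated with finitely many queries. We know of no earlier upper or lower bound for local repair of surface area in high dimension.

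Filters were introduced by Ailon et al. [ACCL08], and local filters by Saks and Seshadhri [SS10]. Dimension-dependent lower bounds are known for monotone and Lipschitz functions on grids [AJMR15, LLRV23]. Those properties consist of pointwise constraints, whereas a surface area bound is a single global budget. Kornowski and Shamir [KS22] prove a dimension-dependent limitation on black-box smoothing of Lipschitz functions.

In digital geometry, it is known that local configuration counts on a fixed grid do not converge to length or surface area [KMRT94, Sva13]. Those results concern estimating a number, and randomizing the tessellation can remove the obstruction for line segments [KMRT94]. Our lower bounds concern producing a set, and allow arbitrary randomization.

### 1.3 Our results

Our main result is the following lower bound.

**Theorem 1.2.** *There is a universal $c>0$ such that the following holds on the torus and in Gaussian space. If $A\ge10^4$ and $B\epsilon\le10^{-5}$, then every $(\kappa,B)$-filter for $(A,\epsilon)$ has*
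$$q\ge\max\Big\{1,\ \frac{c\,n}{\kappa^2\ln(2B)}\Big\}.$$

The hard inputs are finite unions of boxes. The dependence on $n$ and $\kappa$ is optimal:

**Theorem 1.3.** *In both settings, for all $\kappa>1$ and $A,\epsilon>0$, there is a nonadaptive $(\kappa,B)$-filter for $(A,\epsilon)$ with*
$$q=O\Big(1+\frac n{\kappa^2-1}+\frac1{(\kappa-1)^3}\Big),\qquad B=\exp\Big(O\Big(\ln^2\Big(2+\frac1{\kappa-1}\Big)\Big)\Big).$$

**Corollary 1.4.** *Fix a sufficiently large constant $B$. For all $n\ge1$, $\kappa\ge1.01$, $A\ge10^4$ and $\epsilon\le10^{-5}/B$, the optimal query complexity of a $(\kappa,B)$-filter for $(A,\epsilon)$ is $\Theta(1+n/\kappa^2)$.*

In particular, with constantly many queries one cannot improve on the staircase's factor $\sqrt n$ by more than a constant.

Theorem 1.2 weakens as $B$ grows. When the area is bounded in expectation this loss disappears, and halfspaces are already hard. Call $H_w=\{x:\langle w,x\rangle>0\}$, for $w\ne0$, a *central halfspace*. Its Gaussian surface area is $1/\sqrt{2\pi}$.

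**Theorem 1.5.** *Let $\epsilon>0$ be arbitrary and let $0\le\beta<1/(2\pi)$. Suppose that a $q$-query local rule in Gaussian space satisfies:*

- *$\mathbf E\,\mathrm{surf}(G)\le\kappa/\sqrt{2\pi}$ whenever $F$ is $\epsilon$-close to a central halfspace;*
- *$\mathbf E\,\mathrm{vol}(F\triangle G)\le\beta$ whenever $F$ is a central halfspace.*

*Then*
$$q\ge\big(1-\sqrt{2\pi\beta}\big)^2\,\frac{n-1}{2\kappa^2}.$$

### 1.4 Our methods

Consider a digitized halfspace with a hidden Gaussian normal $w$. At a typical boundary point of $G$ two decision trees meet, one accepting and one rejecting. The filter fixed the orientation of this piece of boundary in advance, and only $2q$ bits of the input determine whether the piece is present. So its normal should have correlation $O(\sqrt{q/n})$ with the direction of $w$.

On the other hand, $G$ is close to the halfspace, so the divergence theorem forces a constant flux through $\partial G$ in that direction. Carrying this flux with such poorly aligned pieces takes area $\Omega(\sqrt{n/q})$.

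The difficulty is that a given piece may be present with tiny probability, and a rare event can reveal far more than $2q$ bits. For Theorem 1.5, scale invariance resolves this. For Theorem 1.2 there is a further problem: the filter may fail on a third of the inputs, and its boundary on those inputs may dominate every expectation. We therefore overwrite a small random fraction of the pixels. After this, the normalized boundary measures for *all* $w$ are dominated by one measure of expected mass $(2B)^{O(q)}$. This step is a weighted version of the mild random restriction lemma of Lovett, Wu and Zhang [LWZ20].

For the upper bound we keep the random level set of [KNOW14], and we adapt Neeman's choice of threshold distribution [Nee14]. What must be replaced is the smoothing operator. An average of finitely many translates of $1_F$ will not do, because it inherits the jumps of $1_F$. We instead keep the sample points fixed and let their weights vary with $x$.

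The points come from Poisson correlated sampling (see [LE18]). Related ideas appear in the foams of [KORW08] and the partitions of unity of [LN05]. We obtain a three-query unbiased estimator whose gradient has variance roughly proportional to $n$, and we average independent copies of it.

### 1.5 Organization

Section 2 collects facts about perimeter and noise sensitivity. Section 3 describes the boundary produced by a local rule and proves Theorem 1.5. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3.

## 2 Technical preliminaries

**Notation 2.1.** Surface area means perimeter: $\mathrm{surf}(G)$ is the infimum of $\liminf_i\int|\nabla u_i|\,d\mu$ over locally Lipschitz $u_i\to1_G$ in $L^1(\mu)$. When finite, it equals $\sigma(\partial^*G)$. Here $\partial^*G$ is the reduced boundary and $\sigma$ is $\mathcal H^{n-1}$ weighted by the density of $\mu$. We write $\nu$ for the outer unit normal.

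We set $\mathrm{div}_\mu V=\mathrm{div}\,V$ on the torus and $\mathrm{div}_\mu V=\mathrm{div}\,V-\langle x,V\rangle$ in Gaussian space.

The following facts are standard; see [AFP00, Chapter 3 and Theorem 4.17]. The Gaussian versions follow by localization.

**Theorem 2.2.**

(a) *If $\mathrm{surf}(G)<\infty$ and $V$ is a bounded $C^1$ vector field with bounded derivative, then $\int_{\partial^*G}\langle V,\nu\rangle\,d\sigma=\int_G\mathrm{div}_\mu V\,d\mu$.*

(b) *If $g\in W^{1,1}(\mu)$ and $\psi\ge0$ is Borel, then $\int\psi(t)\,\mathrm{surf}(\{g>t\})\,dt=\int\psi(g)|\nabla g|\,d\mu$.*

(c) *Sets of finite perimeter are closed under finite Boolean operations. Let $U_1,\dots,U_m$ be a partition of $X$ into such sets, and put $\Sigma_{ij}=\partial^*U_i\cap\partial^*U_j$. For any index set $I$, up to a $\sigma$-null set, the reduced boundary of $\bigcup_{i\in I}U_i$ is the disjoint union of the $\Sigma_{ij}$ with $i\in I$ and $j\notin I$. Its outer normal on $\Sigma_{ij}$ is that of $U_i$.*

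**Definition 2.3.** Let $\delta>0$ and let $z$ be a standard Gaussian vector. A *noisy copy* of $x$ is $y=x+\delta z \bmod \mathbb Z^n$ on the torus, and $y=(x+\delta z)/\sqrt{1+\delta^2}$ in Gaussian space. Let $K_x(y)$ be its Lebesgue density. For $f=1_F$, put
$$p(x)=\mathrm T_\delta f(x)=\mathbf E f(y),\qquad \mathbf{NS}_\delta(F)=2\int p(1-p)\,d\mu.$$
Thus $\mathbf{NS}_\delta(F)=\Pr[f(y)\ne f(y')]$, where $y,y'$ are conditionally independent noisy copies of $x\sim\mu$.

**Fact 2.4.** *If $F$ is $d$-close to $H$, then*
$$\int|p-f|\,d\mu\le\mathbf{NS}_\delta(F)\le\frac{2\delta}{\sqrt\pi}\,\mathrm{surf}(H)+2d.$$

*Proof.* The operator $\mathrm T_\delta$ belongs to the heat or Ornstein–Uhlenbeck semigroup, so it is self-adjoint with spectrum in $[0,1]$. Hence
$$\int|p-f|\,d\mu=2\langle f,f-\mathrm T_\delta f\rangle\le2\langle f,f-\mathrm T_\delta^2f\rangle=\mathbf{NS}_\delta(F).$$
Both $y$ and $y'$ have law $\mu$, so $\mathbf{NS}_\delta(F)\le\mathbf{NS}_\delta(H)+2d$.

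The Crofton–Ledoux inequality [Led94, Nee14] states that $\Pr[1_H(y)\ne1_H(y')]\le\sqrt{2/\pi}\,\theta\,\mathrm{surf}(H)$. On the torus, $\theta=\sqrt2\delta$ is the standard deviation of each coordinate of the step from $y$ to $y'$. In Gaussian space, $\cos\theta=1/(1+\delta^2)$ is the correlation, and $\theta\le2\tan(\theta/2)=2\delta/\sqrt{2+\delta^2}\le\sqrt2\delta$. □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. The function $I$ is concave and symmetric about $1/2$. In both settings, differentiating the density gives
$$\delta\,\nabla_x\ln K_x(y)=\mathbf E[z\mid y].\tag{1}$$
Hence $\delta\nabla p(x)=\mathbf E[zf(y)]$. Among events of a given probability, a halfspace maximizes the integral of a fixed coordinate of $z$. This gives the Bakry–Ledoux bound [BL96]
$$\delta|\nabla p|\le I(p).\tag{2}$$

## 3 Patches and the halfspace bound

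Fix disjoint sets $Q_1,\dots,Q_N\subseteq X$, which we call *pixels*. For $b\in\{0,1\}^N$ let $F_b=\bigcup_{j:b_j=1}Q_j$. For partial assignments $\tau,R\in\{0,1,*\}^N$, we write $\tau\subseteq R$ if $R$ extends $\tau$.

**Lemma 3.1.** *Fix a $q$-query local rule and its seed, and let $G_b$ be the output on $F_b$. There is a finite family of* patches *$P$, each consisting of*

- *a set $\Sigma_P$ of area $a_P=\sigma(\Sigma_P)\in(0,\infty)$,*
- *a unit vector field $\nu_P$ on $\Sigma_P$, and*
- *a partial assignment $\tau_P$ fixing at most $2q$ bits,*

*with the following property. Whenever $\mathrm{surf}(G_b)<\infty$, the boundary $\partial^*G_b$ is, up to null sets, the disjoint union of the $\Sigma_P$ with $\tau_P\subseteq b$, and its outer normal on $\Sigma_P$ is $\nu_P$.*

*Proof.* A query inside $Q_j$ reads $b_j$, and a query outside all pixels has a known answer. So the rule at $x$ becomes a decision tree $\mathcal T_x$ of depth at most $q$ in the bits of $b$.

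Let $\mathcal B=\{b:\mathrm{surf}(G_b)<\infty\}$. Partition $X$ according to the vector $(1_{G_b}(x))_{b\in\mathcal B}$. The nonempty classes $U_1,\dots,U_m$ have finite perimeter. Choose $x_i\in U_i$. For $b\in\mathcal B$, the set $G_b$ is the union of those $U_i$ for which $\mathcal T_{x_i}$ accepts $b$.

For every ordered pair $i\ne j$ with $\sigma(\Sigma_{ij})>0$, create one patch for each consistent pair formed by an accepting path of $\mathcal T_{x_i}$ and a rejecting path of $\mathcal T_{x_j}$. Its set is $\Sigma_{ij}$, its field is the outer normal of $U_i$, and its partial assignment is the union of the two paths.

Let $b\in\mathcal B$. If $U_i\subseteq G_b$ and $U_j\cap G_b=\emptyset$, then exactly one patch of the pair $(i,j)$ has $\tau_P\subseteq b$. Otherwise none does. Now apply Theorem 2.2(c). □

*Proof of Theorem 1.5.* Take as pixels the half-open grid cubes of side $1/m$ that tile $[-m,m)^n$, with the origin deleted. Let $w$ be a standard Gaussian vector, and let $b(w)_j$ indicate whether the center of $Q_j$ lies in $H_w$. For large $m$, the set $F_{b(w)}$ is $\epsilon$-close to $H_w$ for every $w\ne0$. Let $G$ be the output on $F_{b(w)}$.

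We first check that $G$ is close to $H_w$. For a fixed seed and a fixed $x$, the tree contains finitely many query points. For almost every $w$, none of the nonzero ones lies on $w^\perp$. So for large $m$ the sets $F_{b(w)}$ and $H_w$ give the same answer at all of them. By dominated convergence,
$$\mathbf E\,\mathrm{vol}(G\triangle H_w)\le\beta+o(1)\qquad(m\to\infty).$$

By Cauchy–Schwarz,
$$\int_G\langle w,x\rangle\,d\mu\ge|w|\Big(\frac1{\sqrt{2\pi}}-\sqrt{\mathrm{vol}(G\triangle H_w)}\Big).$$
The length $|w|$ is independent of $(G,H_w)$. Also $\mathbf E|w|\ge\sqrt{n-1}$, since $\mathrm{Var}|w|\le1$. Therefore
$$\mathbf E\int_G\langle w,x\rangle\,d\mu\ge\sqrt{n-1}\,\Big(\frac1{\sqrt{2\pi}}-\sqrt\beta-o(1)\Big).\tag{3}$$

We now bound the same quantity from above. For almost every seed, all of the finitely many sets $G_{b(w)}$ have finite perimeter. Fix such a seed and apply Lemma 3.1. Put $u_P=-a_P^{-1}\int_{\Sigma_P}\nu_P\,d\sigma$, so that $|u_P|\le1$. Let $E_P$ be the event $\tau_P\subseteq b(w)$. Theorem 2.2(a) with $V=-w$ gives
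$$\int_G\langle w,x\rangle\,d\mu=\sum_Pa_P\,1_{E_P}\langle w,u_P\rangle.$$

Let $\Pi$ be the orthogonal projection onto the span of the at most $2q$ pixel centers named by $\tau_P$. The event $E_P$ depends only on the direction of $\Pi w$. It is therefore independent of $|\Pi w|$ and of $w-\Pi w$, and so
$$\big|\mathbf E[1_{E_P}w]\big|=\big|\mathbf E[1_{E_P}\Pi w]\big|\le\Pr[E_P]\,\mathbf E|\Pi w|\le\sqrt{2q}\,\Pr[E_P].$$
Since $\sum_Pa_P1_{E_P}=\mathrm{surf}(G)$, averaging over the seed shows that the left side of (3) is at most $\sqrt{2q}\,\mathbf E\,\mathrm{surf}(G)\le\sqrt{2q}\,\kappa/\sqrt{2\pi}$. Let $m\to\infty$. □

## 4 The general lower bound

We begin with the restriction lemma. Lovett, Wu and Zhang [LWZ20] bound the expected number of rules of a decision list that can still fire after a mild random restriction. We need an analogue for weighted sums.

For a partial assignment $R$, write $a(R)=\sum_{P:\tau_P\subseteq R}a_P$.

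**Lemma 4.1.** *Consider finitely many weights $a_P>0$ and partial assignments $\tau_P$, each fixing at most $\ell$ bits. Let $0<\rho\le1/2$. Let $R$ have independent coordinates equal to $0,1,*$ with probabilities $\rho,\rho,1-2\rho$. Then there are numbers $m_R(P)\ge0$ such that*

(i) *$\mathbf E_R\sum_Pm_R(P)\le\rho^{-\ell}$;*

(ii) *$a_P/a(b)\le m_R(P)$ for every $b\in\{0,1\}^N$ extending both $R$ and $\tau_P$.*

*Proof.* Let $R^P$ be $R$ overwritten by $\tau_P$, and set $m_R(P)=a_P/a(R^P)$. If $b$ extends $R$ and $\tau_P$, then it extends $R^P$, so $a(b)\ge a(R^P)$. This proves (ii).

The law of $R^P$ is that of $R$ conditioned on $\tau_P\subseteq R$, an event of probability at least $\rho^\ell$. Hence, with $0/0=0$,
$$\sum_P\mathbf E\,m_R(P)\le\rho^{-\ell}\,\mathbf E\sum_P\frac{a_P1[\tau_P\subseteq R]}{a(R)}\le\rho^{-\ell}.\qquad\square$$

*Proof of Theorem 1.2.* A rule with no queries cannot succeed on both $F=\emptyset$ and $F=X$, so $q\ge1$. We may thus assume that $k:=n-1\ge1$.

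**Step 1: a random smooth set.** Put $\alpha=10^4B\epsilon\le1/10$. Let $J$ be an open interval of one-dimensional measure $\alpha$, and let $S=\{x:x_n\in J\}$. Choose $\omega\in2\pi\mathbb Z$ with
$$A/200\le\alpha\omega\le A/100.$$
This is possible, and it forces $\omega\ge500$. Define
$$e(x)=k^{-1/2}(\cos\omega x_1,\sin\omega x_1,\dots,\cos\omega x_k,\sin\omega x_k).$$
For a standard Gaussian $w\in\mathbb R^{2k}$, let
$$f_w(x)=\langle w,e(x)\rangle,\qquad H=\{x\in S:f_w(x)>0\}.$$

The vector $e(x)$ has unit length. The first $k$ columns of the Jacobian $De(x)$ have length $\omega/\sqrt k$ and are orthogonal to each other and to $e(x)$. The last column is zero. So for fixed $x$, the value $f_w(x)$ is standard normal and independent of $\nabla f_w(x)$, whose first $k$ coordinates are independent $N(0,\omega^2/k)$.

Approximate the indicator of $\{f_w>0\}$ by $\min(1,(f_w)_+/t)$ and let $t\to0$. By this independence and Fatou's lemma, $\mathbf E\,\mathrm{surf}(\{f_w>0\})\le\omega/\sqrt{2\pi}$. The set $H$ is a product with $J$, and the two faces of $S$ have total area at most $2$. Hence
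$$\mathbf E\,\mathrm{surf}(H)\le2+\alpha\omega/\sqrt{2\pi}\le A/100.$$

**Step 2: digitization and noise.** Choose finitely many disjoint boxes $Q_j\subseteq S$ covering all but $\epsilon/400$ of the volume of $S$. Make them so small that, for each $x\in Q_j$, the signs of $f_w$ at $x$ and at the center of $Q_j$ differ with probability at most $\epsilon/400$.

Draw $R$ as in Lemma 4.1, independently of $w$, with
$$\rho=\frac{\epsilon}{200\alpha}=\frac1{2\cdot10^6B}.$$
Set $b_j=R_j$ if $R_j\ne*$. Otherwise let $b_j$ indicate whether $f_w$ is positive at the center of $Q_j$. The input is $F=F_b$. Then
$$\mathbf E\,\mathrm{vol}(F\triangle H)\le\epsilon/200+\rho\alpha=\epsilon/100.$$

By Markov's inequality, with probability at least $0.98$ we have $\mathrm{surf}(H)\le A$ and $\mathrm{vol}(F\triangle H)\le\epsilon$. We can therefore fix a seed for which the event
$$\mathcal E=\{\mathrm{surf}(G)\le\kappa A\ \text{ and }\ \mathrm{vol}(G\triangle H)\le2B\epsilon\}$$
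has probability at least $0.6$ over $(w,R)$. Apply Lemma 3.1 to this seed. The resulting patches do not depend on $(w,R)$.

**Step 3: the flux is large.** On $\mathcal E$, define
$$\Lambda=-\int_{S\cap\partial^*G}\langle\nabla f_w,\nu\rangle\,d\sigma.$$
We have $-\mathrm{div}_\mu\nabla f_w=\omega^2f_w+d_w$, where $d_w=0$ on the torus and $d_w=\langle x,\nabla f_w\rangle$ in Gaussian space.

Apply Theorem 2.2(a) to $\chi(x_n)\nabla f_w$, for smooth compactly supported $\chi\uparrow1_J$. No derivative of $\chi$ appears, because $\partial_nf_w=0$. In the limit,
$$\Lambda=\int_{S\cap G}(\omega^2f_w+d_w)\,d\mu.$$
The same identity with $G=X$ shows that the integral over all of $S$ vanishes. Consequently
$$\Lambda=\int_S(1_G-\tfrac12)(\omega^2f_w+d_w)\,d\mu\ \ge\ \frac{\omega^2}2\int_S|f_w|\,d\mu-\omega^2\!\!\int_{S\cap(G\triangle H)}\!\!|f_w|\,d\mu-\frac12\int_S|d_w|\,d\mu.$$

Multiply by $1_{\mathcal E}$ and take expectations of the three integrals.

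- For each $x$ we have $\Pr[|f_w(x)|<1/2]\le0.4$, so $\mathbf E[1_{\mathcal E}|f_w(x)|]\ge0.1$. The first expectation is at least $0.1\alpha$.
- By Cauchy–Schwarz, the second is at most $\sqrt{2B\epsilon\cdot\alpha}\le0.015\alpha$.
- Since $\mathbf E|d_w(x)|\le(\omega/\sqrt k)|(x_1,\dots,x_k)|$, the third is at most $\alpha\omega\le0.002\,\alpha\omega^2$.

Together these give
$$\mathbf E[1_{\mathcal E}\Lambda]\ge0.03\,\alpha\omega^2.\tag{4}$$

**Step 4: each unit of area carries little flux.** Put
$$u_P=-\frac{\sqrt k}{\omega\,a_P}\int_{S\cap\Sigma_P}De(x)\,\nu_P\,d\sigma\in\mathbb R^{2k},$$
so that $|u_P|\le1$. Let
$$M=\sum_{P:\tau_P\subseteq b}\frac{a_P}{a(b)}\,|\langle w,u_P\rangle|,$$
where an empty sum is $0$. On $\mathcal E$ we have $a(b)=\mathrm{surf}(G)\le\kappa A$, and hence
$$\Lambda=\frac\omega{\sqrt k}\sum_{P:\tau_P\subseteq b}a_P\langle w,u_P\rangle\le\frac\omega{\sqrt k}\,\kappa A\,M.\tag{5}$$

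By Jensen's inequality and Lemma 4.1(ii),
$$\exp(M^2/4)\le1+\sum_Pm_R(P)\exp\big(\langle w,u_P\rangle^2/4\big).$$
The coefficients $m_R(P)$ are independent of $w$, and each exponential on the right has mean at most $\sqrt2$. Lemma 4.1(i) now gives $\mathbf E\exp(M^2/4)\le3\rho^{-2q}$. A second application of Jensen's inequality yields
$$(\mathbf EM)^2\le4\ln3+8q\ln(1/\rho)=O(q\ln(2B)).$$

Finally, (4), (5) and $\alpha\omega\ge A/200$ imply $\kappa\,\mathbf EM\ge(0.03/200)\sqrt k$. Squaring proves the theorem. □

## 5 A matching filter

Fix $F$ and $\delta$, and let $f$ and $p$ be as in Definition 2.3. Write $v(s)=s(1-s)$.

### 5.1 A three-query estimator

Let $\{(y_j,t_j)\}$ be a Poisson process on $X\times(0,\infty)$ with Lebesgue intensity. At the point $x$, give $(y_j,t_j)$ the score
$$\ell_j(x)=\ln\big(K_x(y_j)/t_j\big).$$
Let $\ell_*(x)$ be the fourth largest score. Define
$$c_j(x)=(\ell_j(x)-\ell_*(x))_+,\qquad W(x)=\sum_jc_j(x),\qquad h(x)=\frac{\sum_jc_j(x)f(y_j)}{W(x)},$$
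with $h=0$ where $W=0$. At most three weights are nonzero, so evaluating $h(x)$ takes at most three nonadaptive queries.

For compact $C\subseteq X$, the function $y\mapsto\sup_{x\in C}K_x(y)$ is integrable. So almost surely only finitely many scores exceed any given level somewhere on $C$. Any four fixed points of the process bound $\ell_*$ from below on $C$. Thus only finitely many points matter on $C$, and $\ell_*$, $c_j$ and $W$ are locally Lipschitz.

**Lemma 5.1.** *Almost surely $h\in W^{1,1}(\mu)$. For almost every $x$, writing $p=p(x)$ and $v=v(p)$, we have $\mathbf Eh(x)=p$, $\mathbf E\nabla h(x)=\nabla p(x)$, and*
$$\delta^2\,\mathbf E|\nabla h(x)|^2\le216\,v\,\big(n+\ln(1/v)\big).$$
*Moreover, $\Pr[h(x)\ne0]\le3p$ and $\Pr[h(x)\ne1]\le3(1-p)$.*

*Proof.* Fix $x$. The points $(y_j,s_j)$, where $s_j=t_j/K_x(y_j)$, form a Poisson process of intensity $K_x(y)\,dy\,ds$. Number them so that $s_1<s_2<\cdots$. Then the $y_i$ are independent noisy copies of $x$, and they are independent of the $s_i$.

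The nonzero weights are $c_i=\ln(s_4/s_i)$ for $i\le3$. This gives $\mathbf Eh(x)=p$ and the last two assertions. Given $s_4$, the ratios $s_i/s_4$ are three sorted uniform variables. So $W$ has the Gamma$(3)$ law, and $\mathbf EW^{-2}=1/2$.

Almost surely the scores at $x$ are distinct, so $h$ is smooth near $x$. With $\zeta_i=\nabla_x\ln K_x(y_i)$,
$$\nabla h=\frac1W\sum_{i\le3}(f(y_i)-h)(\zeta_i-\zeta_4).$$
Put $\Delta=\sum_{i\le3}|\zeta_i-\zeta_4|$. Let $\mathcal N$ be the event that $f(y_1),f(y_2),f(y_3)$ are not all equal, so that $\Pr[\mathcal N]=3v$. Then $|\nabla h|\le1_{\mathcal N}\Delta/W$, and $W$ is independent of $(1_{\mathcal N},\Delta)$.

If $v=0$ the gradient vanishes. Otherwise, (1) and Jensen's inequality give $\mathbf E\exp(\delta^2|\zeta_i|^2/4)\le2^{n/2}$, and therefore
$$\delta^2\,\mathbf E\big[|\zeta_i|^2\mid\mathcal N\big]\le4\ln\frac{2^{n/2}}{3v}\le4\big(n+\ln(1/v)\big).$$
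Since $\Delta^2\le6(|\zeta_1|^2+|\zeta_2|^2+|\zeta_3|^2+3|\zeta_4|^2)$, the second moment bound follows, with constant $\frac12\cdot3\cdot36\cdot4=216$.

It remains to show that the pointwise gradient is a weak gradient. For $s>0$, the function $h^{(s)}=\sum_jc_jf(y_j)/\max(W,s)$ is locally Lipschitz. At fixed $x$, almost surely,
$$|h^{(s)}-h|\le1_{W<s},\qquad|\nabla h^{(s)}-\nabla h|\le2\cdot1_{W<s}\,\Delta/W.$$
Because $\mathbf E\Delta\le6\sqrt n/\delta$, both expectations tend to $0$ with $s$, uniformly in $x$. By Fubini's theorem, $h^{(s)}$ converges to $h$ in expected $W^{1,1}(\mu)$ norm. We may therefore differentiate $\mathbf Eh=p$ weakly, which gives $\mathbf E\nabla h=\nabla p$ almost everywhere. □

### 5.2 The threshold distribution

We will average $r$ copies of $h$, where $r$ is at least a large universal constant $r_0$. Set
$$\lambda=r^{-2/5},\qquad \xi=\frac{216(n+\ln r)}r.$$
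Define
$$\psi_0(s)=\frac{\sqrt\pi\,v(s)}{\sqrt{I(s)^2+\xi v(s)}}\quad\text{for }s\in[\lambda,1-\lambda],$$
and $\psi_0=0$ elsewhere on $\mathbb R$. Finally, let
$$\psi(s)=\inf_{|s'-s|\le\lambda}\psi_0(s'),\qquad Z=\int\psi.$$
The term $\xi v$ allows for sampling error in the gradient, and the infimum allows for sampling error in the value.

**Lemma 5.2.** *We have $\psi\le\psi_0\le3/\sqrt{1+\xi}$ and $Z\ge(1-O(r^{-1/3}))/\sqrt{1+9\xi}$. In particular, $\psi/Z\le10$.*

*Proof.* By concavity, $I\ge\sqrt{2/\pi}\,v$. Also $v\ge4v^2$. Hence $I^2+\xi v\ge\frac2\pi(1+\xi)v^2$, which gives $\psi_0\le m:=3/\sqrt{1+\xi}$.

Let $\psi_*=\sqrt\pi\,v/I$ on $(0,1)$. Substituting $s=\Phi(y)$ gives
$$\int\psi_*=\sqrt\pi\int\Phi(1-\Phi)\,dy=1,\qquad \int\psi_*\frac v{I^2}=\sqrt\pi\int\Big(\frac{\Phi(1-\Phi)}\varphi\Big)^2dy\le9.$$
The last step uses the Mills ratio bound $\Phi(1-\Phi)/\varphi\le\min(\sqrt{\pi/2},1/|y|)$. On its support, $\psi_0=\psi_*\cdot(1+\xi v/I^2)^{-1/2}$. So Jensen's inequality for the density $\psi_*$ gives
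$$\int\psi_0\ge(1+9\xi)^{-1/2}-2\lambda m.$$

Concavity also gives $|I'|\le I/v$, so $|(\ln\psi_0)'|\le2/v$ on $(\lambda,1-\lambda)$. The total variation of $\psi_0$ is thus at most $m(2+4\ln(1/\lambda))$. The difference $\psi_0(s)-\psi(s)$ is at most the variation of $\psi_0$ on $[s-\lambda,s+\lambda]$. Hence
$$\int(\psi_0-\psi)\le2\lambda m\big(2+4\ln(1/\lambda)\big).$$
The lemma follows because $m\le9/\sqrt{1+9\xi}$ and $\lambda\ln(1/\lambda)=O(r^{-1/3})$. □

### 5.3 The rule and its analysis

Given $\delta>0$ and $r\ge r_0$, the rule is as follows.

1. The seed consists of $r$ independent Poisson processes and an independent threshold $t$ with density $\psi/Z$.
2. At the point $x$, evaluate the $r$ estimators $h_1(x),\dots,h_r(x)$, and let $g(x)$ be their average.
3. Put $x$ in $G$ if and only if $g(x)>t$.

It makes at most $3r$ nonadaptive queries.

**Proposition 5.3.** *For every set $F$,*
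$$\mathbf E\,\mathrm{surf}(G)\le\Gamma\cdot\frac{\sqrt\pi}{2\delta}\,\mathbf{NS}_\delta(F),\qquad \mathbf E\,\mathrm{vol}(F\triangle G)\le10\,\mathbf{NS}_\delta(F),$$
*where $\Gamma=(1+O(r^{-1/3}))\sqrt{1+2000\,n/r}$.*

*Proof.* If $x\in F\triangle G$, then $t$ lies between $g(x)$ and $f(x)$. Given $g$, this has probability at most $10|g(x)-f(x)|$. Since $f(x)\in\{0,1\}$ and $g(x)\in[0,1]$, we have $\mathbf E|g(x)-f(x)|=|p(x)-f(x)|$. The volume bound now follows from Fact 2.4.

For the area, fix $x$ as in Lemma 5.1. By that lemma and (2),
$$\delta^2\,\mathbf E|\nabla g|^2\le D^2:=I(p)^2+\frac{216}r\,v\big(n+\ln(1/v)\big).$$
We always have $D^2\le1+\xi$. If $p\in[\lambda,1-\lambda]$, then $v\ge1/r$, so $D^2\le I(p)^2+\xi v$. Hence $\psi_0(p)D\le\sqrt\pi\,v$ for every $p$.

We next claim that
$$\Pr[|g-p|>\lambda]\le v^2/r^2.\tag{6}$$
If $v\ge r^{-10}$, Hoeffding's inequality bounds the probability by $2\exp(-2r^{1/5})\le r^{-22}$, which suffices. If $v<r^{-10}$, assume by symmetry that $p\le1/2$, so that $p\le2v<\lambda$. A deviation then requires $g>\lambda\ge3/r$, so at least three of the $h_i(x)$ are nonzero. This has probability at most $(3pr)^3\le(6vr)^3\le v^2/r^2$.

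When $|g-p|\le\lambda$ we have $\psi(g)\le\psi_0(p)$. Cauchy–Schwarz, Lemma 5.2 and (6) therefore give
$$\delta\,\mathbf E\big[\psi(g)|\nabla g|\big]\le\psi_0(p)D+\frac3{\sqrt{1+\xi}}\cdot\frac vr\cdot D\le\Big(\sqrt\pi+\frac3r\Big)v.$$
Integrating over $x$ and using Theorem 2.2(b),
$$\mathbf E\,\mathrm{surf}(G)\le\frac{\sqrt\pi+3/r}{2\delta Z}\,\mathbf{NS}_\delta(F).$$
To finish, apply Lemma 5.2 and the inequality $1+9\xi\le(1+2000n/r)(1+2000(\ln r)/r)$. □

For large $\kappa$, Markov's inequality turns these expectation bounds into a filter. For $\kappa$ near $1$ we also need a lower bound on the area of the output, and we obtain one by choosing $\delta$ at random.

*Proof of Theorem 1.3.* Let $F$ be $\epsilon$-close to a set of surface area at most $A$. For $d\ge\epsilon$, put
$$A(d)=\inf\{\mathrm{surf}(H):\mathrm{vol}(F\triangle H)\le d\}\le A.$$
For $0<\eta\le1$, run the rule with $\delta=d/(\eta A)$. Proposition 5.3 and Fact 2.4 give
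$$\mathbf E\,\mathrm{surf}(G)\le\Gamma\,\big(A(d)+2\eta A\big),\qquad\mathbf E\,\mathrm{vol}(F\triangle G)\le40\,d/\eta.\tag{7}$$

*Case $\kappa\ge100$.* Take $d=\epsilon$ and $\eta=1$. Some $r=O(1+n/\kappa^2)$ gives $\Gamma\le\kappa/30$. By (7) and Markov's inequality, with probability at least $0.8$ we have $\mathrm{surf}(G)\le\kappa A$ and $\mathrm{vol}(F\triangle G)\le400\epsilon$.

*Case $1<\kappa<100$.* Take $\eta=\min(\kappa-1,1)/100$. Some $r=O(n/\eta+\eta^{-3})$ gives $\Gamma\le1+\eta$. Let
$$d_j=(40/\eta^2)^j\epsilon,\qquad A_j=A(d_j),\qquad L=\lceil10\ln(1/\eta)\rceil.$$
The filter includes a uniform $j\in\{0,\dots,L-1\}$ in its seed and uses $d=d_j$.

Condition on $j$, and let $\mathcal C$ be the event $\mathrm{vol}(F\triangle G)\le d_{j+1}$. By (7), $\Pr[\mathcal C]\ge1-\eta$ and $\mathbf E\,\mathrm{surf}(G)\le A_j+4\eta A$. On $\mathcal C$, the definition of $A_{j+1}$ forces $\mathrm{surf}(G)\ge A_{j+1}$. So the variable $1_{\mathcal C}\,(\mathrm{surf}(G)-A_{j+1})$ is nonnegative, and its mean is at most $A_j-A_{j+1}+5\eta A$.

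Put $D_j=(1+100\eta)A-A_j\in[100\eta A,2A]$. Since $1+100\eta\le\kappa$, Markov's inequality gives
$$\Pr[\mathcal C\text{ and }\mathrm{surf}(G)>\kappa A]\le\frac{D_{j+1}-D_j+5\eta A}{D_{j+1}}\le\ln\frac{D_{j+1}}{D_j}+\frac1{20}.$$
The logarithms telescope to at most $\ln(1/\eta)$. Averaging over $j$, the total failure probability is at most $\eta+\frac1{10}+\frac1{20}<\frac13$. On success, $\mathrm{vol}(F\triangle G)\le d_L$, so we may take $B=(40/\eta^2)^L=\exp(O(\ln^2(1/\eta)))$. □

Corollary 1.4 follows at once from Theorems 1.2 and 1.3.

## 6 Conclusion

Certifying that a set is close to having small surface area takes a dimension-free number of queries. Giving access to the nearby set, with constant-factor losses in area and distance, takes $\Theta(n)$ queries per point in the range of Corollary 1.4.

Three questions remain.

- Is the factor $\ln(2B)$ in Theorem 1.2 necessary? Theorem 1.5 avoids it for halfspaces when the area is bounded in expectation.
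- Must $q/n$ grow as $\kappa\to1$? Our lower bounds do not show this.
- Can $O(n)$ queries be achieved in polynomial time? We do not know how to find the highest-scoring Poisson points efficiently.
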